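# Small Majority Votes of Dependent Weak Labelers Are Nearly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many weak labelers a majority vote needs in order to match the best worst-case guarantee of any deterministic aggregation rule, with no assumption on the dependence between labelers. Suppose that the error rates are known to within $\tau$, that any two labelers differ with probability at most $d$, and that some such rule has worst-case error $r\le d$. Given the labelers' pairwise differences, a majority of $O(dr/(\tau\delta)^2)$ votes has worst-case error at most $(1+\delta)r$. Given their output distribution, $O\big((r/\tau)^2(\delta^{-2}+\log(d/r))\big)$ votes suffice. Votes may be repeated or flipped. Neither bound depends on the number of labelers or classes. Both are optimal up to absolute constants, even if the selected labelers may be combined by an arbitrary function. Given the output distribution, we also obtain a polynomial-time algorithm that selects few labelers and comes within a factor $1+\delta$ of the best randomized rule on all of them.

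## 1 INTRODUCTION

Weak supervision labels a large data set by combining imperfect classifiers, called *labelers*, whose errors can be strongly dependent. Mazzetto et al. (2021) showed how to obtain guarantees in this situation. They estimate the error rates from a few labeled examples, and they estimate either the pairwise differences or the joint distribution of the outputs from unlabeled examples. A linear program with $2^k$ variables then bounds the worst-case error of the majority vote of any $k$ labelers. Their algorithms look for a small subset with a good bound.

That theorem certifies a given subset. It does not say how much is lost by using a majority vote instead of another rule, or by using a few labelers instead of all of them. We answer both questions.

As an example, take a large collection of labelers with error rates near a small number $\epsilon$, each known to within $\epsilon/10$. The usual sampling argument finds a vote within a factor $1+\delta$ of optimal using $O(1/(\epsilon\delta)^2)$ labelers. We show that $O(1/\delta^2)$ suffice, however small $\epsilon$ is.

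**Contributions.**

1. We show that a majority vote with repeated and flipped votes is minimax optimal among all deterministic rules, for any number of classes and for exact or estimated error rates (Section 4). It can have worst-case error $0$ when the majority of every odd subset has error at least $1/5$ (Section 3).

2. Given pairwise differences, we prove that $O(dr/(\tau\delta)^2)$ votes come within a factor $1+\delta$ of the minimax error $r$ (Section 4.1).

3. Given the output distribution, we prove the same with $O\big((r/\tau)^2(\delta^{-2}+\log(d/r))\big)$ votes (Section 4.2).

4. Given the output distribution, we provide a polynomial-time selection algorithm with a guarantee against all randomized rules (Section 4.3).

5. We prove that the bounds in items 2 and 3 are tight in all four parameters. For fixed $\delta$ and $r/\tau$, the two kinds of unlabeled information require $\Theta(d/r)$ and $\Theta(\log(d/r))$ labelers, an exponential separation (Section 5).

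## 2 RELATED WORK

For independent labelers, a weighted majority vote is optimal (Nitzan and Paroush, 1982). If nothing is known about the dependence, no rule improves on the best single source in a binary problem (Mazzetto et al., 2021; de Oliveira et al., 2021). Pairwise statistics permit improvements, through the linear programs of Mazzetto et al. (2021) or through second-order bounds (Lacasse et al., 2006; Masegosa et al., 2020). Those results bound the error of a chosen vote. We compare a small vote with the minimax rule.

When the output distribution is known, Balsubramani and Freund (2015) derived the minimax randomized rule; see also An and Dasgupta (2024). The duality in Proposition 2, the form of the randomized rule in Section 4.3, and the factor $2$ lost in making that rule deterministic come from this line of work (see also Farnia and Tse, 2016; Fathony et al., 2016; Mazuelas et al., 2023). The minimax rule may use every labeler. Farnia and Tse (2016) pose minimax feature selection and relate it to $\ell_1$ regularization. Bondugula et al. (2023) prove that a greedy selection converges to the minimax value, but their convergence theorem does not bound the number of features.

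Sparsifying a vote by sampling from its weights is due to Maurey (Pisier, 1981) and is central to margin theory (Schapire et al., 1998). For weights of $\ell_1$ norm $L$, a sample of size $k$ increases a Lipschitz loss by $O(L/\sqrt k)$ (see Shalev-Shwartz et al., 2010). In our problem this gives $k=O(1/(\tau\delta)^2)$. Our pairwise bound is this quantity multiplied by $dr$. Sample sizes of the form $L^2$ times a logarithm are also familiar, with the logarithm depending on the number of data points (Grønlund et al., 2019) or on the inverse margin loss (Larsen and Schalburg, 2025). We use the same sampling idea. What is new is the dependence on the disagreement $d$, the additive form $\delta^{-2}+\log(d/r)$, and the matching lower bounds for worst-case error.

## 3 PRELIMINARIES

**Problem definition:** Let $\mathcal Y$ be a finite set of at least two classes. A random example has a label $y\in\mathcal Y$ and labeler outputs $\ell=(\ell_1,\dots,\ell_n)\in\mathcal Y^n$. For two classes we take $\mathcal Y=\{\pm1\}$. Unlabeled data restrict the law of $\ell$ to a set $\mathcal V$.

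- In the *pairwise model*, $\mathcal V$ contains all laws with given differences $D_{ij}=\mathbb P(\ell_i\ne\ell_j)$.
- In the *distribution model*, $\mathcal V=\{Q\}$, and $D$ denotes the differences under $Q$.

Given estimates $\epsilon_1,\dots,\epsilon_n$ and a tolerance $\tau\ge0$, let $\mathcal S_\tau$ be the set of laws $P$ of $(\ell,y)$ whose $\ell$-marginal lies in $\mathcal V$ and which satisfy $|P(\ell_i\ne y)-\epsilon_i|\le\tau$ for every $i$. An *aggregator* is a function $f:\mathcal Y^n\to\mathcal Y$, and its worst-case error is

$$R_\tau(f)=\max_{P\in\mathcal S_\tau}P(f(\ell)\ne y).$$

A *randomized* aggregator returns class $c$ with probability $f_c(\ell)$. Aggregators are deterministic unless we say otherwise.

Mazzetto et al. (2021) minimize $R_0$ over majority votes of odd subsets of binary labelers. Their linear programs keep only the constraints within the subset, so their values are upper bounds on $R_0$.

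Our upper bounds on the number of votes assume

$$0<\tau\le1\quad\text{and}\quad\mathcal S_{\tau/2}\ne\emptyset. \tag{A}$$

The second condition holds whenever the estimates are within $\tau/2$ of the true error rates. In particular, it always holds when the estimates are exact.

**Subsets vs. committees:** A *committee* with $k$ seats is a list of $k$ labelers, repetitions allowed, each marked positive or negative. A positive seat adds one vote to the class named by its labeler, and a negative seat subtracts one. The *majority vote* of the committee returns a class with the most votes, with ties broken in a fixed order. For two classes, a negative seat is simply a flipped labeler. Repetitions are needed to compete with general aggregators.

**Proposition 1.** *There are four binary labelers for which the majority of every odd subset has error at least $1/5$, while the majority vote of a five-seat committee has $R_0=0$ in both models.*

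*Proof.* See Section 7. □

## 4 METHODS

For weights $w\in\mathbb R^n$, define the scores $s_c(\ell)=\sum_iw_i\mathbf 1\{\ell_i=c\}$, put $L=\|w\|_1$, and let

$$\Phi_\tau(f,w,Q)=\mathbb E_Q\max_c\,[1-f_c+s_c]-\sum_iw_i(1-\epsilon_i)+\tau L .$$

**Proposition 2.** *Let $f$ be a possibly randomized aggregator, and let $\mathcal S_\tau\neq\emptyset$. Every $P\in\mathcal S_\tau$ with marginal $Q$ satisfies $P(f\ne y)\le\Phi_\tau(f,w,Q)$ for all $w$. Moreover,*

$$R_\tau(f)=\min_w\max_{Q\in\mathcal V}\Phi_\tau(f,w,Q).$$

*Proof.* See Section 7. □

We say that $w$ *certifies* $r$ if $\max_{Q\in\mathcal V}\Phi_\tau(f,w,Q)\le r$ for some deterministic $f$. By Proposition 2, such weights exist whenever some aggregator has $R_\tau\le r$.

Let $s_{(1)}\ge s_{(2)}$ be the two largest scores. The *margin* is $\mu=s_{(1)}-s_{(2)}\in[0,L]$. For an aggregator $g$, put

$$\kappa_g(\ell)=\min\{\mu(\ell),1\}\cdot\mathbf 1\{g(\ell)\text{ does not maximize }s(\ell)\}.$$

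**Proposition 3.** *Let $w$ certify $r$. For all $0\le\tau'\le\tau$, all $P\in\mathcal S_{\tau'}$ and all aggregators $g$,*

$$\mathbb E_P(1-\mu)_++(\tau-\tau')L\le r, \tag{1}$$

$$P(g\ne y)\le r-(\tau-\tau')L+\mathbb E_P\kappa_g. \tag{2}$$

*Consequently, for every $\tau\ge0$ with $\mathcal S_\tau\ne\emptyset$, the majority vote of some committee minimizes $R_\tau$ among all aggregators.*

*Proof.* See Section 7. □

Under (A), inequality (1) with $\tau'=\tau/2$ gives $(1-L)_++\tau L/2\le r$. Together with the case $\tau'=\tau$, this yields

$$L\le 2r/\tau,\qquad \tau\le2r,\qquad P(\mu<1/2)\le2r\ \text{ for all }P\in\mathcal S_\tau. \tag{3}$$

Thus a good guarantee forces a large margin outside a set of probability $2r$. A small committee has to approximate the scores closely only on that set.

We draw a committee with $k$ seats as follows. Let $L^+$ be the sum of the positive weights, and let $k^+$ be a nearest integer to $kL^+/L$. Fill $k^+$ positive seats from the labelers with $w_i>0$, and $k-k^+$ negative seats from those with $w_i<0$. The draws are independent, with probabilities proportional to $|w_i|$. Fixing the number of seats of each sign removes all sampling noise on examples where the labelers agree. If $w=0$, give every seat to labeler 1.

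Let $\hat w_i$ be $L/k$ times the signed number of seats of labeler $i$. Write $\mathbf E$ for expectation over the draws, and put $\tilde w=\mathbf E\hat w$. Then $\|\tilde w-w\|_1\le L/k$. Let $\hat s$ and $\tilde s$ be the scores of $\hat w$ and $\tilde w$, and let $Z(\ell)=\sqrt2\,\|\hat s(\ell)-\tilde s(\ell)\|_2$.

**Proposition 4.** *There is a function $v:\mathcal Y^n\to[0,1]$, with $\mathbb E_Qv\le\max_{i,j}D_{ij}$ for all $Q\in\mathcal V$, such that the following hold at every $\ell$.*

*(i) $\mathbf EZ^2=2L^2v/k$.*

*(ii) If $0<a\le1/4$, $\bar L\ge\max\{L,1/2\}$ and $z=ka^2/(8\bar L^2)\ge1$, then $\mathbf E[Z\mathbf 1\{Z\ge a\}]\le4ave^{-z}$.*

*Proof.* See Section 7. □

### 4.1 Pairwise Differences

In the pairwise model, the worst-case output distribution can depend on the committee. However, the second moment of the sampling error depends only on $D$. One committee therefore works for all consistent distributions.

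**Theorem 1.** *Assume (A) in the pairwise model. Suppose that some aggregator has $R_\tau\le r$. Let $d\ge\max\{r,\max_{i,j}D_{ij}\}$ and $0<\delta\le1$. For every integer*

$$k\ge256\,\frac{d\,r}{\tau^2\delta^2},$$

*there is a committee with $k$ seats whose majority vote $g$ satisfies*

$$R_\tau(g)\le(1+\delta)r\qquad\text{and}\qquad R_{(1-\delta/2)\tau}(g)\le r. \tag{4}$$

*Proof.* See Section 7. □

When the error rates are exact, the second inequality also gives $R_0(g)\le r$. So a small committee with exact error rates does at least as well as every aggregator of all $n$ labelers with error rates known to within $\tau$.

### 4.2 Output Distribution

When $Q$ is fixed in advance, we can use the exponential tail in Proposition 4.

**Theorem 2.** *Assume (A) in the distribution model, and let $r,d,\delta$ be as in Theorem 1. For every integer*

$$k\ge1024\,\frac{r^2}{\tau^2}\Big(\frac1{\delta^2}+\ln\frac dr\Big),$$

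*there is a committee with $k$ seats whose majority vote satisfies (4).*

*Proof.* See Section 7. □

### 4.3 LP with Randomized Rounding

Suppose that $Q$ is given as a list of output patterns and their probabilities, as it is when the task is to label a finite pool. Then $R_\tau(g)$ is the value of a linear program of polynomial size. By Theorem 2, for fixed $\tau$ and $\delta$, enumerating small committees approximates the best deterministic aggregator within $1+\delta$ in polynomial time. The next algorithm avoids enumeration and competes with randomized aggregators.

**Theorem 3.** *Assume (A) in the distribution model, with rational input, and let $0<\delta\le1$. Let $r^*$ be the minimum of $R_\tau$ over all randomized aggregators, and put $d=\max\{2r^*,\max_{i,j}D_{ij}\}$. In expected time polynomial in the input size, $|\mathcal Y|$, $1/\tau$ and $1/\delta$, one can find:*

*(i) a committee with $O\big((r^*/\tau)^2(\delta^{-2}+\ln(d/r^*))\big)$ seats whose majority vote has $R_\tau\le(2+\delta)r^*$;*

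*(ii) a randomized aggregator that reads $O\big((r^*/\tau)^2\delta^{-2}\ln(d/r^*)\big)$ labelers and has $R_\tau\le(1+\delta)r^*$.*

*Proof.* See Section 7. The algorithm is summarized in Section 8. □

## 5 LOWER BOUNDS

Theorems 1 and 2 are tight already for two classes. The lower bounds apply to every function of the selected labelers, and the guarantee may use the statistics of all $n$ labelers.

**Theorem 4.** *Let $0<\delta\le1/64$, $0<4\tau\le r\le d/32$ and $d\le1$. There is a finite set of binary labelers, with exact error rates $\epsilon_i\le d$ and differences $D_{ij}\le d$, for which a majority vote has $R_\tau\le r$ in both models. Yet every aggregator that depends on at most $k$ labelers has $R_\tau>(1+\delta)r$*

*(i) in the pairwise model, if $k\le10^{-6}\,dr/(\tau\delta)^2$;*

*(ii) in the distribution model, if $k\le10^{-6}\,(r/\tau)^2\big(\delta^{-2}+\ln(d/r)\big)$.*

*Proof.* See Section 7. □

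The last step of the proof bounds the true error of the aggregator. Letting $\tau\to0$ there shows that, for the objective $R_0$, no number of labelers independent of $n$ can suffice. The tolerance in Theorems 1 and 2 therefore cannot be dropped.

## 6 CONCLUSION

Small majority votes are nearly minimax optimal under arbitrary dependence, and we have found the required size up to absolute constants throughout the range of Theorem 4. Our efficient algorithms need the output distribution; Theorem 1 is an existence statement. We have not shown that the size in Theorem 3(ii) is optimal among randomized rules.

# Appendix

## 7 DEFERRED PROOFS

*Proof.* **(Proposition 1)** Let $y$ be a fair sign. With probability $2/5$, only labeler 1 is wrong. Otherwise, labeler 1 and exactly one other labeler, chosen uniformly, are right. Every labeler has error $2/5$. The majority of $\{2,3,4\}$ has error $3/5$, and the majority of any other triple has error $1/5$.

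On the other hand, $\mathbb E(2\ell_1+\ell_2+\ell_3+\ell_4-y)^2=0$. This expectation is determined by the error rates and $D$. Hence $2\ell_1+\ell_2+\ell_3+\ell_4=y$ almost surely under every $P\in\mathcal S_0$. □

*Proof.* **(Proposition 2)** Every $P\in\mathcal S_\tau$ satisfies

$$\mathbb E_Ps_y=\sum_iw_iP(\ell_i=y)\ge\sum_iw_i(1-\epsilon_i)-\tau L. \tag{5}$$

Since $P(f\ne y)=\mathbb E_P(1-f_y)$, the first claim follows. It gives $R_\tau(f)\le\max_{Q\in\mathcal V}\Phi_\tau(f,w,Q)$ for every $w$.

For the converse, note that $R_\tau(f)$ is the value of a feasible bounded linear program in $P$. Dualize its $2n$ error-rate inequalities. There are multipliers $w^+,w^-\ge0$ such that, with $w=w^+-w^-$,

$$R_\tau(f)=\max_P\mathbb E_P[1-f_y+s_y]-\sum_iw_i(1-\epsilon_i)+\tau\sum_i(w_i^++w_i^-).$$

Here $P$ ranges over all laws with marginal in $\mathcal V$, so the label can be optimized separately for each $\ell$. The right side is therefore at least $\max_{Q\in\mathcal V}\Phi_\tau(f,w,Q)$. □

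*Proof.* **(Proposition 3)** The quantity $\max_c[\mathbf 1\{c\ne g\}+s_c]$ equals $\max\{s_{(1)},1+s_{(2)}\}$ if $g$ maximizes $s$, and equals $1+s_{(1)}$ otherwise. In both cases it is $s_{(1)}+(1-\mu)_++\kappa_g$. Thus

$$\Phi_\tau(g,w,Q)=\mathbb E_Q[s_{(1)}+(1-\mu)_++\kappa_g]-\sum_iw_i(1-\epsilon_i)+\tau L. \tag{6}$$

Let $Q$ be the marginal of $P$. Since $w$ certifies $r$, the right side of (6) without the term $\kappa_g$ is at most $r$. Combining this with $s_{(1)}\ge s_y$ and with (5) at tolerance $\tau'$ gives (1). Combining it with $P(g\ne y)\le\Phi_{\tau'}(g,w,Q)$ gives (2).

For the last claim, let $w$ certify the minimax value. There are finitely many patterns $\ell$. So for a nonzero rational $w'$ close enough to $w$, every class that maximizes the scores of $w'$ also maximizes $s$. Clearing denominators in $w'$ gives a committee with $\kappa_g\equiv0$, and (2) applies. □

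*Proof.* **(Proposition 4)** If $w=0$, take $v=0$. Otherwise fix $\ell$ and write $\hat s-\tilde s=(L/k)\Sigma$, where $\Sigma=\sum_{j=1}^kX_j$. Here $X_j$ is the signed and centered indicator vector of the class named by seat $j$. These vectors are independent, and $\|X_j\|_2\le\sqrt2$.

The number $\mathbf E\|X_j\|_2^2$ is the probability that two independent draws for seat $j$ name different classes. Put $v=\frac1k\sum_j\mathbf E\|X_j\|_2^2$. Then $v\in[0,1]$, the mean $\mathbb E_Qv$ is an average of entries of $D$, and (i) holds.

For (ii) we use the hyperbolic cosine, as in Pinelis (1994). The Hessian of $F(x)=\cosh\|x\|_2$ has eigenvalues $\cosh\|x\|_2$ and $\sinh\|x\|_2/\|x\|_2$, both at most $F(x)$. If $\|u\|_2\le\ln2$, then $F\le2F(x)$ on the segment from $x$ to $x+u$. Taylor's theorem gives

$$F(x+u)\le F(x)+\nabla F(x)\cdot u+\|u\|_2^2F(x).$$

Take $\lambda=a/(2\sqrt2\bar L)$, so that $\|\lambda X_j\|_2\le1/4$ and $\lambda^2k=z$. Adding one $X_j$ at a time, and then using convexity in $v$, we obtain

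$$\mathbf EF(\lambda\Sigma)-1\le e^{zv}-1\le v(e^z-1).$$

We have $\lambda\|\Sigma\|_2\ge2zZ/a$, and $(\cosh x-1)/x$ is increasing for $x>0$. So on the event $Z\ge a$,

$$F(\lambda\Sigma)-1\ge\frac Za(\cosh2z-1)\ge\frac Z{2a}(e^z-1)^2 .$$

Hence $\mathbf E[Z\mathbf 1\{Z\ge a\}]\le2av/(e^z-1)\le4ave^{-z}$. □

*Proof.* **(Theorem 1)** Let $w$ certify $r$. By (2) and (3), it suffices to find a committee with

$$\mathbb E_P\kappa_g\le\delta\tau L/2\quad\text{for all }P\in\mathcal S_\tau. \tag{7}$$

This is immediate if $w=0$. Otherwise, draw a committee as in Section 4. Its majority vote $g$ maximizes $\hat s$. Passing from $s$ to $\hat s$ changes the difference of any two scores by at most $Z+L/k$. So if $g$ does not maximize $s$, then $\mu\le Z+L/k$. By (3), $L/k\le\tau/(128d)\le1/4$, and therefore

$$\kappa_g\le(Z+L/k)\mathbf 1\{\mu<1/2\}+\mathbf 1\{\mu\ge1/2,\ Z\ge1/4\}. \tag{8}$$

With $u=\hat w-\tilde w$, we have $\mathbb E_PZ^2=2\sum_{i,j}u_iu_j(1-D_{ij})$. This value is the same for every $P\in\mathcal S_\tau$. By Proposition 4(i), some realization of the committee has $\mathbb E_PZ^2\le2dL^2/k$ for all these $P$. Fix it.

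Apply the Cauchy–Schwarz and Markov inequalities in (8), and use (3):

$$\mathbb E_P\kappa_g\le L\Big(2\sqrt{\frac{rd}k}+\frac{2r}k+\frac{32dL}k\Big)\le\delta\tau L\Big(\frac18+\frac1{64}+\frac14\Big).$$

This proves (7). □

*Proof.* **(Theorem 2)** Proceed as above, with $w\neq 0$. Now $L/k\le\tau/(512r)\le1/4$, so (8) again holds. All laws in $\mathcal S_\tau$ have marginal $Q$, so it suffices to show that

$$\mathbf E\,\mathbb E_Q\kappa_g\le\delta\tau L/2. \tag{9}$$

Proposition 4(i) gives $\mathbf EZ\le L\sqrt{2/k}$ at every $\ell$. By (3), the first term of (8) contributes at most $5rL/\sqrt k\le\frac5{32}\delta\tau L$.

The second term vanishes if $L<1/2$, because $\mu\le L$. Otherwise put $\zeta=2r/(\tau L)\ge1$, and apply Proposition 4(ii) with $a=1/4$ and $\bar L=L$. We have

$$z=\frac k{128L^2}\ge2\zeta^2\Big(\frac1{\delta^2}+\ln\frac dr\Big)\ge\frac{2\zeta}\delta+\ln\frac dr .$$

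The second term thus contributes at most

$$4de^{-z}\le4re^{-2\zeta/\delta}\le4e^{-2}r\delta/\zeta=2e^{-2}\delta\tau L,$$

where we used $xe^{-2x}\le e^{-2}$ for $x\ge1$. Since $5/32+2e^{-2}<1/2$, inequality (9) follows. □

*Proof.* **(Theorem 3)** Minimizing $\Phi_\tau(f,w,Q)$ jointly over $w$ and randomized $f$ is a linear program of polynomial size, since only the listed patterns matter. Its value is $r^*$ by Proposition 2. Let $(f,w)$ be optimal, and put $H=\max_c[1-f_c+s_c]$.

For nonempty $C\subseteq\mathcal Y$ and $x\in\mathbb R^{\mathcal Y}$, let $\psi_C(x)=(\sum_{c\in C}x_c-1)/|C|$. Averaging over $C$ gives

$$H\ge1+\psi_C(s). \tag{10}$$

Taking $C$ to be the top class, and then the top two classes, gives $H\ge s_{(1)}+\frac12(1-\mu)_+$. By (5), it follows that $\frac12\mathbb E_Q(1-\mu)_+\le r^*$. By (6), a rule that maximizes $s$ then has $\Phi_\tau\le r^*+\frac12\mathbb E_Q(1-\mu)_+\le 2r^*$. So $w$ certifies $r=2r^*$, and (3) holds.

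*Part (i).* Draw a committee of the size given by Theorem 2 with $\delta/4$ in place of $\delta$. By (9) and (3), the mean of $\mathbb E_Q\kappa_g$ is at most $\delta r^*/2$. Repeat until $\mathbb E_Q\kappa_g\le\delta r^*$. This condition can be checked directly, and by Markov's inequality the expected number of trials is at most two. Inequality (2) gives $R_\tau(g)\le(2+\delta)r^*$.

*Part (ii).* Put $\gamma=\delta/2$, $a=\delta/24$ and $\bar L=2r/\tau\ge1$. Draw a committee with $k=\lceil8(\bar L/a)^2\ln(4d/r)\rceil$ seats. Let $x=(1+\gamma)\hat s$, and predict class $c$ with probability $g_c=(x_c-t)_+$, where $t$ makes these numbers sum to one. Put $\Delta=(1+\gamma)\|\hat s-s\|_\infty$. We claim that for every $c$,

$$1-g_c+(1+\gamma)s_c\le(1+\gamma)H+(2\Delta-\gamma/2)_+. \tag{11}$$

If $g_c=1$, this follows from (10) with $C=\{c\}$. Otherwise let $C$ be the support of $g$ together with $c$, so that $|C|\ge2$. If $g_c>0$, then $x_c-g_c=t=\psi_C(x)$. If $g_c=0$, then $x_c\le t$, and $\psi_C(x)$ is a weighted average of $t$ and $x_c$. In both cases $x_c-g_c\le\psi_C(x)$. The left side of (11) is therefore at most

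$$1+\psi_C((1+\gamma)s)+2\Delta=(1+\gamma)(1+\psi_C(s))-\gamma+\frac\gamma{|C|}+2\Delta,$$

and (10) proves the claim.

Apply Proposition 2 to $g$ with the weights $(1+\gamma)w$. By (11),

$$R_\tau(g)\le(1+\gamma)r^*+\mathbb E_Q(2\Delta-\gamma/2)_+.$$

We have $2\Delta\le3(Z+L/k)$, $L/k\le a$ and $\gamma/2=6a$. Hence $(2\Delta-\gamma/2)_+\le3Z\mathbf 1\{Z\ge a\}$. By Proposition 4(ii), the last term above has mean at most $12ad\cdot r/(4d)=\delta r^*/4$. Repeat until it is at most $\delta r^*/2$, which again takes at most two trials in expectation. Then $R_\tau(g)\le(1+\delta)r^*$. □

*Proof.* **(Theorem 4)** Put

$$\beta=\frac r4,\qquad\alpha=d-\beta,\qquad\theta=\frac\tau{(3/4+15\delta)r},\qquad\eta=64\delta\theta .$$

Then $\eta\le\theta\le4\tau/(3r)\le1/3$ and $\beta\eta=16\delta\theta r$. Let $M$ be a large odd integer. Terms $o(1)$ refer to $M\to\infty$ with $\tau,r,d,\delta$ fixed, so that $k$ stays bounded.

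*Step 1: the labelers.* We define a law $P_0$. Draw a fair sign $\sigma$ and set $y=\sigma$. Independently, draw a type $T\in\{U,A,B\}$ with probabilities $1-d,\alpha,\beta$. Put

$$m_U=1,\quad m_A=\theta,\quad m_B=\eta,\qquad \sigma_0=\sigma,\quad\sigma_1=\sigma(1-2\cdot\mathbf 1_A),\quad\sigma_2=\sigma(1-2\cdot\mathbf 1_B).$$

Given $(\sigma,T)$, generate four independent groups of $M$ labelers.

- The *main* labelers are independent, each with mean $\sigma m_T$.
- For each $j=0,1,2$ there is a group of *witnesses* $\omega_{j,1},\dots,\omega_{j,M}$. On $U$ they all equal $\sigma$. Otherwise they are uniform subject to $\sum_i(-1)^{i+1}\omega_{j,i}=\sigma_j$.

The last identity holds on $U$ as well. Let the $\epsilon_i$, $D$ and $Q$ be those of $P_0$. All labelers are correct on $U$, so $\epsilon_i\le d$ and $D_{ij}\le d$.

*Step 2: the majority of the main labelers has $R_\tau\le r$.* It suffices to treat the pairwise model. Let $P\in\mathcal S_\tau$. Every quadratic form in $\ell$ has the same expectation under $P$ as under $P_0$.

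Under $P$, define $\sigma_j$ as the alternating sum of witness group $j$. It is an odd integer with second moment one, so it equals $\pm1$ almost surely. (This is the equality case of a hypermetric inequality; see Deza and Laurent, 1997.) Define $\sigma=\sigma_0$, $A=\{\sigma_1\ne\sigma_0\}$ and $B=\{\sigma_2\ne\sigma_0\}$. The indicators of $A$, $B$ and $A\cap B$ are the quadratic forms

$$\tfrac14(\sigma_0-\sigma_1)^2,\qquad\tfrac14(\sigma_0-\sigma_2)^2,\qquad\tfrac14(\sigma_0-\sigma_1)(\sigma_0-\sigma_2).$$

These events therefore have probabilities $\alpha$, $\beta$ and $0$, and they define $T$ under $P$. Moreover,

$$\sigma m_T=\sigma_0-\tfrac{1-\theta}2(\sigma_0-\sigma_1)-\tfrac{1-\eta}2(\sigma_0-\sigma_2)$$

is linear in $\ell$. So the average $\bar\ell$ of the main labelers satisfies $\mathbb E_P(\bar\ell-\sigma m_T)^2\le1/M$, as it does under $P_0$. In particular, their majority differs from $\sigma$ with probability at most $1/(M\eta^2)$.

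The error-rate constraints give $\mathbb E_P[y\bar\ell]\ge\mathbb Em_T-2\tau$. Hence $\mathbb E_P[m_T\mathbf 1\{y\ne\sigma\}]\le\tau+M^{-1/2}/2$. Since $m_T\ge\theta-(\theta-\eta)\mathbf 1_B$,

$$P(y\ne\sigma)\le\frac\tau\theta+\beta-\frac{\beta\eta}\theta+o(1)=(1-\delta)r+o(1),$$

uniformly in $P$. This proves the claim for large $M$.

*Step 3: adversarial outputs.* Let $f$ depend on a set $I$ of at most $k$ labelers, and let $I_0$ be the set of main labelers in $I$. We treat two cases together, using a switch $b$.

- *Case $b=1$:* the pairwise model, with $k\le d/(24r\eta^2)$.
- *Case $b=0$:* the distribution model, with $k\le1/(4\eta^2)$.

Split $A$ and $B$ into subtypes, independently of $\sigma$:

| Subtype | $A_0$ | $A_1$ | $A_2$ | $B_0$ | $B_1$ |
|---|---|---|---|---|---|
| Probability | $4r$ | $4r$ | $\alpha-8r$ | $\beta/2$ | $\beta/2$ |
| $\nu$ | $\theta-b\eta$ | $\theta+b\eta$ | $\theta$ | $(1-b)\eta$ | $(1+b)\eta$ |

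Nothing changes on $U$. Given $\sigma$ and the subtype, generate the labelers outside $I_0$ as under $P_0$, independently of those in $I_0$. The labelers in $I_0$ have mean $\sigma\nu$. They are independent, except that when $b=1$ each pair has covariance $-\rho$ on $A_2$, where

$$\rho=\frac{(\beta+8r)\eta^2}{\alpha-8r}\le\frac{12r\eta^2}d\le\frac1{2k}.$$

Such a law exists. We may assume $q=|I_0|\ge2$. Choose the sum of these $q$ labelers from the two possible values adjacent to $q\sigma\theta$, with mean $q\sigma\theta$, and arrange the signs uniformly. The sum has variance at most one, so each pair has covariance at most

$$-\frac{q(1-\theta^2)-1}{q(q-1)}\le-\frac1{2q}.$$

Mixing this law with the independent law gives covariance exactly $-\rho$.

If $b=0$, the outputs have law $Q$. If $b=1$, they still have differences $D$. Indeed, the conditional means given $(\sigma,T)$ are unchanged, which preserves $\mathbb E\ell_i\ell_j$ unless both indices lie in $I_0$. For two distinct indices in $I_0$, the change is $(\beta+8r)\eta^2-(\alpha-8r)\rho=0$.

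Each expectation below involves at most $k+1$ witnesses. Given $\sigma$ and the subtype, any $k+1$ witnesses are within total variation $o(1)$ of independent fair signs. This is because, up to fixed signs, they are drawn without replacement from nearly balanced populations of size $M$. We therefore compute in the *idealized model*, in which the witnesses off $U$ are fair signs independent of each other and of the remaining variables. Using the resulting labeling rule in the actual model changes each expectation by $o(1)$, uniformly in $f$, $I$ and the labeler considered.

*Step 4: adversarial labels.* Write $\sigma\nu_i$ for the mean of $\ell_i$ given $\sigma$ and the subtype. Thus $\nu_i=\nu$ on $I_0$, $\nu_i=m_T$ for the other main labelers, and $\nu_i=0$ for witnesses. Let $\nu_i^0\in[0,1/3]$ be its value on $A_0$.

On $A_0$, realize each $\ell_i$ with $i\in I_0$ as $\sigma$ with probability $\nu_i^0$, and as an independent fair sign $\xi_i$ otherwise. For witnesses in $I$, put $\xi_i=\ell_i$. Then $\xi$ is uniform on $\{\pm1\}^I$ and independent of $\sigma$.

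For $i\in I$, let $a_i=\mathbb E[f\cdot(\ell_i-\sigma\nu_i)\mid B]$. Given $B$, the variables $\ell_i-\sigma\nu_i$ are orthogonal and have norm at most one. Bessel's inequality gives $\|a\|_2\le1$.

There is a function $h:\{\pm1\}^I\to[-3,3]$ with

$$\mathbb E[h(\xi)\xi_i]=a_i/(1-\nu_i^0)\qquad(i\in I).$$

To see this, note that the attainable vectors form a compact convex set with support function $3\,\mathbb E|u\cdot\xi|$. This is at least $\sqrt3\|u\|_2$, by Hölder's inequality and $\mathbb E(u\cdot\xi)^4\le3\|u\|_2^4$. So the set contains the ball of radius $\sqrt3$, while the required vector has norm at most $3/2$.

Put $x=(3/4+2\delta)/4\in[3/16,1/5]$, and assign labels as follows.

- On $B$, set $y=-f(\ell)$.
- On $A_0$, draw $y$ with conditional mean $(1-2x)\sigma+h(\xi)/16$, which lies in $[-1,1]$.
- Elsewhere, set $y=\sigma$.

Let $p=\mathbb P(f\ne\sigma\mid A_0)$. Since $\mathbb E[\sigma h(\xi)\mid A_0]=0$,

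$$\mathbb E[fy\mid A_0]=(1-2x)(1-2p)+\tfrac1{16}\mathbb E[(f-\sigma)h\mid A_0]\le(1-2x)(1-2p)+\tfrac38p\le1-2x.$$

So the error of $f$ is at least $\beta+4rx=(1+2\delta)r$.

*Step 5: the error rates stay within tolerance.* The values $\mathbb E\sigma\ell_i$ are the same as under $P_0$. Hence the error rate of labeler $i$ exceeds $\epsilon_i$ by $\Delta_i=\frac12\mathbb E[(\sigma-y)\ell_i]$.

For $i\in I$ we have $\mathbb E[h\ell_i\mid A_0]=a_i$, so $A_0$ contributes $4rx\nu_i^0-ra_i/8$ to $\Delta_i$. The type $B$ contributes $\frac\beta2\mathbb E[\nu_i(1+f\sigma)\mid B]+ra_i/8$. The terms in $a_i$ cancel, leaving

$$\Delta_i=4rx\nu_i^0+\frac\beta2\,\mathbb E[\nu_i(1+f\sigma)\mid B]\ge0. \tag{12}$$

The same formula holds for $i\notin I$, because then $\ell_i$ is independent of $y$ given $\sigma$ and the subtype.

Next we bound $\mathbb E[f\sigma\mid B]$. The laws of $q$ independent signs with means $t$ and $-t$ have Hellinger affinity $(1-t^2)^{q/2}$. Their total variation distance is therefore at most

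$$\sqrt{1-(1-t^2)^q}. \tag{13}$$

When $b=0$, this gives $\mathbb E[f\sigma\mid B]\le\eta\sqrt k\le1/2$. When $b=1$, the bound $1/2$ also holds, because $f$ is independent of $\sigma$ on $B_0$.

We can now evaluate (12) for each kind of labeler.

- A witness has $\Delta_i=0$.
- A main labeler with $i\notin I_0$ or $b=0$ has $\Delta_i\le4rx\theta+\frac34\beta\eta=(3/4+14\delta)\theta r$.
- A labeler in $I_0$ with $b=1$ has $\Delta_i\le4rx(\theta-\eta)+\beta\eta\le4rx\theta$, since $4rx\ge\beta$.

In every case $0\le\Delta_i\le\tau-\delta\theta r$. So for large $M$ the actual law belongs to $\mathcal S_\tau$, and

$$R_\tau(f)\ge(1+2\delta)r-o(1)>(1+\delta)r.$$

Since $\eta\le256\delta\tau/(3r)$, the hypothesis of (i) implies $k\le d/(24r\eta^2)$. This proves (i).

*Step 6: the logarithmic term.* The hypothesis of (ii) implies that $k\le1/(4\eta^2)$ or $k\le\ln(d/r)/(8\theta^2)$, according to whether $\delta^{-2}$ or $\ln(d/r)$ is larger. The first alternative is the case $b=0$ above.

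In the second alternative we use $P_0$ itself. By (13), in the idealized model $\mathbb E[f\sigma\mid A]\le1-\frac12(1-\theta^2)^k$. Also $(1-\theta^2)^k\ge e^{-2k\theta^2}\ge(r/d)^{1/4}$. For large $M$, therefore,

$$P_0(f\ne y)\ge\frac\alpha4\Big(\frac rd\Big)^{1/4}-o(1)\ge0.24\,r\Big(\frac dr\Big)^{3/4}-o(1)>3r,$$

where we used $d/r\ge32$. This proves (ii). □

## 8 THE SELECTION ALGORITHM

The algorithm of Theorem 3 takes $\epsilon_1,\dots,\epsilon_n$, $Q$, $\tau$ and $\delta$ as input.

1. Minimize $\mathbb E_QH-\sum_iw_i(1-\epsilon_i)+\tau\|w\|_1$ over $w$, numbers $H(\ell)$ and probability vectors $f(\ell)$, subject to $H(\ell)\ge1-f_c(\ell)+s_c(\ell)$ for all listed $\ell$ and all $c$. Call the value $r^*$.

2. Set $r=2r^*$ and $d=\max\{r,\max_{i,j}D_{ij}\}$.

3. *For a majority vote:* set $k=\lceil1024(r/\tau)^2(16\delta^{-2}+\ln(d/r))\rceil$. Draw $k$-seat committees from $w$ until $\mathbb E_Q\kappa_g\le\delta r^*$. Return the majority vote $g$.

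4. *For a randomized rule:* set $k=\lceil8(48r/(\tau\delta))^2\ln(4d/r)\rceil$. Draw $k$-seat committees from $w$ until $\mathbb E_Q\big((2+\delta)\|\hat s-s\|_\infty-\delta/4\big)_+\le\delta r^*/2$. Return the rule $g_c=((1+\delta/2)\hat s_c-t)_+$, with $t$ chosen so that $\sum_cg_c=1$.
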